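# Stabilizer Postselection from Logarithmically Many Copies and a Copy-Rate Discount for Conditional States

Claude

*Autonomous unpublished manuscript*

## Abstract

A device receives $k$ copies of an unknown $n$-qudit stabilizer state of prime local dimension $p$. It must deliver the state that a prescribed measurement outcome would leave behind, but it need not describe that state. For unrestricted pure states, an outcome of average probability $q$ costs of order $1/q$ copies. We show that for stabilizer states it costs $\log_p(1/q)+O(1)$ copies. This holds for every projector of rank at least two, Clifford or not, and all but one of the copies are returned nearly undisturbed.

For an outcome of $r<n$ independent commuting Pauli observables, $\ell$ copies of the conditional state cost $\min\{n,r+\ell\}+O(1)$ input copies. When $n-r$ and $n-k$ tend to infinity, a heralded Clifford protocol attains the optimal fidelity over all channels. Up to an additive constant, these outcomes are the most expensive ones of their probability.

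Thus the copy-rate discount that is absent when a conditional state must be described appears when it only has to be prepared.

## 1 Introduction

Many quantum protocols call for the state left by one particular measurement outcome. If the outcome has probability $q$, repetition produces that state from about $1/q$ copies. Amplitude amplification and its refinements need about $1/\sqrt q$ rounds, but they use a preparation circuit or a reflection about the input [5–7]. We assume only copies, and ask how many are needed when the input is an unknown stabilizer state.

The question arises from the work of Hayashi and Lu [1]. They prescribe $r=n-m$ commuting Pauli observables and ask for a classical report that, combined with the outcome, specifies the conditional state. For $m=\beta n+o(n)$ with $\beta>0$, they prove that the report requires copy rate $k/n$ at least one, as does the whole state. A user of the conditional state, however, may want only the state itself. Measuring one copy gives that state up to a Pauli correction, which depends on the unknown stabilizers. The evident strategies are to wait for the right outcome, using $p^r$ copies, or to learn the input, using $n$.

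Our main theorem shows that $r+O(1)$ copies are necessary and sufficient. The same law holds on average for an arbitrary projector of rank $p^{n-r}\ge2$. For Pauli outcomes, each further output costs one more input until complete learning takes over. Hence $\ell=\lambda n+o(n)$ outputs have copy rate
$$\min\{1,\ 1-\beta+\lambda\}.$$
We also determine the optimal fidelity in the window $k=r+\ell+O(1)$, up to an error exponentially small in $\min\{m,n-k\}$.

Earlier copy bounds for stabilizer states concern different outputs. Complete identification takes $n+O(1)$ copies for qubits [2], with a known critical curve [3], and has copy rate one for every prime [1]. Cloning, which is the case $r=0$, $\ell>k$ of our task, requires $\Omega(n)$ copies [4]. To our knowledge, the copy cost of postselecting an unknown stabilizer state has not been studied.

The direct proof finds at least $p^{k-4}$ pairwise uncorrelated copies of the input inside $k$ physical ones. It rests on the stochastic orthogonal symmetry of Gross, Nezami and Walter [8]. Linear maps across copies were also used in [9] to conjugate stabilizer states. The classical precedent is the pairwise independence of subset sums [10], and pairwise independence was used in [11] to reduce the resources in convex splitting. We select a successful copy by a square-root construction familiar from port-based teleportation [12, 13].

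The converse starts from the moment expansion used in [1, 2]. We decompose a channel by the shift it applies to the moment, as is customary in phase-covariant cloning (see [14]). The new step shows that an arbitrary channel can essentially do no more than select among the copies found in the direct proof.

Section 2 defines the task and states the main theorem. Sections 3 and 4 develop virtual copies and moments. Section 5 proves the converses, and Section 6 gives the protocols and completes the main theorem. Section 7 shows that further outputs can cost half a copy each for non-Pauli outcomes, and no less.

## 2 Operational task and main theorem

### 2.1 Conditional states and two performance criteria

Let $\mathcal H=(\mathbb C^p)^{\otimes n}$, and write $\psi=|\psi\rangle\langle\psi|$ for a pure stabilizer state. An *event* is a nonzero projector $\Pi$ on $\mathcal H$. Put
$$R=\operatorname{Tr}\Pi,\qquad q=R/p^n,\qquad r=\log_p(1/q),\qquad m=n-r .$$
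On input $\psi$ the event has probability $q_\psi=\langle\psi|\Pi|\psi\rangle$, whose uniform average is $q$. If $q_\psi>0$, the conditional state is $|\phi_\psi\rangle=q_\psi^{-1/2}\Pi|\psi\rangle$.

A *Pauli event* is a joint eigenprojector of $r$ independent commuting Pauli operators. These are the projectors $\Pi_{W,\nu}$ of [1]. After a known Clifford unitary we may assume that it has the standard form $I^{\otimes m}\otimes|0\rangle\langle0|^{\otimes r}$.

Let $k,\ell\ge1$. A strategy is a channel $\Lambda$ from $\mathcal H^{\otimes k}$ to $\mathcal H^{\otimes\ell}$, which may depend on $\Pi$. Its statewise fidelity is $f_\Lambda(\psi)=\operatorname{Tr}[\phi_\psi^{\otimes\ell}\Lambda(\psi^{\otimes k})]$. The two optima are
$$F_{\rm wc}^{(k,\ell)}(\Pi)=\max_\Lambda\min_{\psi:\,q_\psi>0}f_\Lambda(\psi),\qquad
F_{\rm av}^{(k,\ell)}(\Pi)=\max_\Lambda\mathbb E_\psi\Big[\frac{q_\psi}{q}f_\Lambda(\psi)\Big].\tag{1}$$
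Here $\psi$ is uniform over stabilizer states. The weight $q_\psi/q$ conditions this prior on a verifier having observed the event on an independent copy. In particular $F_{\rm wc}\le F_{\rm av}$. Let $k_{\rm wc}(\Pi,\ell,\epsilon)$ and $k_{\rm av}(\Pi,\ell,\epsilon)$ be the least $k$ for which the respective optimum is at least $1-\epsilon$.

### 2.2 Addresses

Put $D=p$ for odd $p$ and $D=4$ for $p=2$. Then $t\mapsto t^2$ and $t\mapsto2t$ are well-defined maps $\mathbb F_p\to\mathbb Z_D$, and the second is injective. On $\mathbb F_p^k$ define $Q(b)=\sum_ib_i^2\in\mathbb Z_D$, so that
$$Q(b+b')=Q(b)+Q(b')+2\,b\cdot b'.\tag{2}$$
Let $\mathbf 1$ be the all-ones vector and $e_1,\dots,e_k$ the standard basis.

**Definition 2.1.** An *address* is a vector $c\in\mathbb F_p^k$ with $\mathbf 1\cdot c=1$ and $Q(c)=1$. An *$\ell$-system* is a $k\times\ell$ matrix whose columns are pairwise orthogonal addresses. For a uniform matrix $Y\in\mathbb F_p^{r\times k}$, put
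$$\pi_{k,r,\ell}=\Pr\{YC=0\text{ for some }\ell\text{-system }C\}.$$

Every address satisfies $c\cdot c=1$, so the columns of an $\ell$-system are linearly independent.

For example, when $p=2$ and $k=5$, the addresses are $e_1,\dots,e_5$ and $\mathbf 1$. Suppose that the prescribed Pauli observables are measured on five copies, and that no outcome is the desired one but the sum of the five is. We will see that a CNOT circuit across the copies then produces the desired conditional state exactly.

### 2.3 Main theorem and copy rates

**Theorem 2.2 (Copy cost of stabilizer postselection).** Let $p$ be prime and let $\Pi$ be an event on $n$ qudits.

**(1) Converse for every event.**
$$F_{\rm av}^{(k,\ell)}(\Pi)\le \frac1R+\sqrt{2p^{k-r}}.$$

**(2) Catalytic direct part.** For $k\ge\ell$ there is a channel on $\mathcal H^{\otimes k}$ that, for every stabilizer state with $q_\psi>0$, maps $\psi^{\otimes k}$ to $\phi_\psi^{\otimes\ell}\otimes\psi^{\otimes(k-\ell)}$ with fidelity at least $1-12p^{\ell+3-k}/q_\psi$. Consequently,
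$$F_{\rm av}^{(k,\ell)}(\Pi)\ge1-12p^{r+\ell+3-k}.$$

**(3) Optimal fidelity under commuting constraints.** For a Pauli event,
$$\pi_{k,r,\ell}\le F_{\rm wc}^{(k,\ell)}(\Pi)\le F_{\rm av}^{(k,\ell)}(\Pi)\le\pi_{k,r,\ell}+6\sqrt{p^{-m}+p^{k-n}},\tag{3}$$
where
$$1-2p^{r+\ell+5-k}\le\pi_{k,r,\ell}\le2p^{k-r-\ell}.\tag{4}$$
The first bound in (3) is achieved by Pauli measurements and Clifford gates that either give exactly $\phi_\psi^{\otimes\ell}$ or declare failure. A polynomial-time version achieves the first bound in (4).

**(4) Copy thresholds.** Fix $0<\epsilon<1/2$. Every event with $R\ge2$ satisfies
$$k_{\rm av}(\Pi,1,\epsilon)=\log_p(1/q)+O(1).$$
For every Pauli event with $m\ge1$, both $k_{\rm wc}(\Pi,\ell,\epsilon)$ and $k_{\rm av}(\Pi,\ell,\epsilon)$ equal
$$\min\{n,r+\ell\}+O(1).$$
The implied constants depend only on $\epsilon$.

Substituting $r=(1-\beta)n+o(n)$ and $\ell=\lambda n+o(n)$ gives the copy rate stated in the introduction. The four parts are assembled in Section 6.3.

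## 3 Virtual copies of a stabilizer state

Label the computational basis of $\mathcal H^{\otimes k}$ by matrices $X\in\mathbb F_p^{n\times k}$, with one column per copy. Each $M\in\operatorname{GL}(k,\mathbb F_p)$ defines a Clifford unitary $U_M|X\rangle=|XM\rangle$.

Let $\mathrm O_k$ be the group of matrices that preserve $Q$ and fix $\mathbf 1$. It contains the permutation matrices, and its elements satisfy $O^T=O^{-1}$ by (2). Gross, Nezami and Walter [8, Section 4] prove that, for $O\in\mathrm O_k$, the unitary $U_O$ commutes with $G^{\otimes k}$ for every Clifford unitary $G$. Since $U_O$ fixes $|0\rangle^{\otimes k}$, every stabilizer state satisfies
$$U_O|\psi\rangle^{\otimes k}=|\psi\rangle^{\otimes k}.\tag{5}$$
Let $\mathcal N_k$ be the orbit of $e_1$ under $\mathrm O_k$, and put $N_k=|\mathcal N_k|$. All its elements are addresses.

**Lemma 3.1 (Size of the orbit).** Every address other than $\mathbf 1$ lies in $\mathcal N_k$, and $N_k\ge p^{k-4}$.

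*Proof.* Given an address $c\ne\mathbf 1$, choose $j$ with $c_j\ne1$. Put $u=c-e_j$ and $O=I-(1-c_j)^{-1}uu^T$. Then $Oe_j=c$ and $O\mathbf 1=\mathbf 1$. For odd $p$ we have $u\cdot u=2(1-c_j)$, so $O$ is a reflection. For $p=2$ we have $Q(u)=2$, so (2) gives $Q(b+u)=Q(b)$ whenever $b\cdot u=1$. In both cases $O\in\mathrm O_k$, and hence $c\in\mathcal N_k$.

The count is trivial for $k\le4$. Otherwise, fix the first $k-4$ coordinates arbitrarily. We complete them to an address different from $\mathbf 1$. For $p=2$, add at most three ones to make the weight $1$ modulo $4$. For odd $p$, write the last four coordinates as $s(1,1,1,1)+t$ with $t\perp(1,1,1,1)$. The two address conditions prescribe $s$ and $Q(t)$. A nondegenerate ternary form takes every value at a nonzero vector, so we can choose $t\ne0$. ∎

For $c\in\mathcal N_k$, fix $O_c\in\mathrm O_k$ with $O_ce_1=c$ and write $U_c=U_{O_c}$. An operator $B$ on $\mathcal H$ acts on the *virtual copy at $c$* as
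$$B^{[c]}=U_c^\dagger(B\otimes I)U_c .$$

**Lemma 3.2 (Virtual copies are pairwise uncorrelated).** Let $\psi$ be a stabilizer state, let $B$ be Hermitian, and put $b=\langle\psi|B|\psi\rangle$. The vectors $(B^{[c]}-b)|\psi\rangle^{\otimes k}$, $c\in\mathcal N_k$, are orthogonal to each other and to $|\psi\rangle^{\otimes k}$. Each has squared norm $\langle\psi|B^2|\psi\rangle-b^2$.

*Proof.* Since $U_c$ commutes with Clifford tensor powers, we may take $|\psi\rangle=|0\rangle$. Write $(B-b)|0\rangle=\sum_{x\ne0}\beta_x|x\rangle$. Then
$$(B^{[c]}-b)|0\rangle^{\otimes k}=\sum_{x\ne0}\beta_xU_c^\dagger|xe_1^T\rangle=\sum_{x\ne0}\beta_x|xc^T\rangle .$$
The nonzero matrix $xc^T$ determines $x=xc^T\mathbf 1$, and then $c$. ∎

Thus measuring $N_k^{-1}\sum_cB^{[c]}$ estimates any observable without bias, with the variance that $N_k$ independent copies would give. Virtual copies at orthogonal addresses can moreover be extracted together.

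**Lemma 3.3 (Extraction).** Let $C$ be an $\ell$-system. Extend it to an invertible matrix $M$ by a basis of the orthogonal complement of its columns. For every stabilizer state, $U_M|\psi\rangle^{\otimes k}=|\psi\rangle^{\otimes\ell}\otimes|\xi\rangle$ for some $|\xi\rangle$.

*Proof.* Let $c$ be the $j$th column of $C$. Then $Me_j=c$ and $c^TM=e_j^T$. Hence the shift and phase operators on the $j$th register satisfy
$$U_M^\dagger\,[\mathsf X(u)\mathsf Z(v)]_j\,U_M=\bigotimes_{i=1}^k\mathsf X(c_iu)\mathsf Z(c_iv).$$
So the $j$th marginal of $U_M|\psi\rangle^{\otimes k}$ is determined by $c$ and $\psi$. It does not change if we add a copy and append a zero to $c$. The padded address $c'$ lies in $\mathcal N_{k+1}$ by Lemma 3.1, and the displayed formula applies to $O_{c'}$ with $j=1$. By (5), the marginal is $\psi$. A pure marginal factors off. ∎

## 4 Auxiliary ensemble and moment spans

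### 4.1 The moment expansion

We use the full-support quadratic states of [1], in a notation that covers all primes at once. For a matrix $X$ with $n$ rows, let $\tilde X$ be $X$ with a row of ones placed on top. Let $\mathcal Z$ be the additive group of functions $\mathbb F_p^{n+1}\to\mathbb Z_D$. The *moment* of $X$ is the function
$$z_X(a)=Q(\tilde X^Ta).$$
It is the sum of the moments $z_x(a)=(a\cdot\tilde x)^2$ of the columns.

For $\theta\in\mathcal Z$, put $\chi_\theta(z)=\exp\big(\tfrac{2\pi i}{D}\sum_a\theta(a)z(a)\big)$ and
$$|\psi_\theta\rangle=p^{-n/2}\sum_x\chi_\theta(z_x)|x\rangle .$$
This is a stabilizer state, because each phase $e^{2\pi i(a\cdot\tilde x)^2/D}$ is a diagonal Clifford gate.

From now on $\theta$ is uniform. Let $P$ be the law of $z_X$ for uniform $X\in\mathbb F_p^{n\times k}$. Let $|s_z\rangle$ be the normalized uniform superposition of the $X$ with $z_X=z$, or zero if there are none. Then
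$$|\psi_\theta\rangle^{\otimes k}=\sum_z\sqrt{P(z)}\,\chi_\theta(z)|s_z\rangle.\tag{6}$$
Define $F_{\rm aux}$ like $F_{\rm av}$ in (1), with $\psi_\theta$ in place of a uniform stabilizer state.

**Lemma 4.1 (Comparison of the optima).** For every event there is an event $\Pi'$ of the same rank with $F_{\rm av}(\Pi)\le F_{\rm aux}(\Pi')$. For the standard Pauli event, $F_{\rm av}(\Pi)\le F_{\rm aux}(\Pi)+p^{-m}$.

*Proof.* For a uniform Clifford unitary $G$, the state $G|\psi_\theta\rangle$ is uniform. Fix the most favorable $G$, absorb it into the channel, and put $\Pi'=G^\dagger\Pi G$.

For the second claim, let $W$ be the space of prescribed Pauli directions. Following [1], call a state generic if its Lagrangian subspace $L$ satisfies $L\cap W=\{0\}$. Generic states have $q_\psi=q$. The other states therefore have the same total mass under the uniform and weighted priors. A given line lies in $L$ with probability $1/(p^n+1)$, so this mass is at most $p^{-m}$.

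For generic $L,L'$, some symplectic map fixes $W$ pointwise and sends $L$ to $L'$ [1, Section 3.3]. Since $W\cap L'=\{0\}$, a Pauli correction adjusts the phases on $W$ and on $L'$ independently. Thus the Clifford unitaries commuting with $\Pi$ act transitively on generic states. Every $\psi_\theta$ is generic, so the first argument applies within this subgroup. ∎

### 4.2 The span of a moment

A *period* of $z\in\mathcal Z$ is a vector $a$ with $z(\cdot+a)=z$. The periods form a subspace. We call its orthogonal complement $\mathsf S(z)\subseteq\mathbb F_p^{n+1}$ the *span* of $z$. For $y\in\mathcal Z$ and $V\in\mathbb F_p^{n\times\ell}$, call the pair $(y,V)$ *fresh* if
$$\dim\mathsf S(y+z_V)=\dim\mathsf S(y)+\ell,$$
and *stale* otherwise.

**Lemma 4.2 (Properties of the span).**

**(a)** We have $\mathsf S(y\pm z_x)+\langle\tilde x\rangle=\mathsf S(y)+\langle\tilde x\rangle$. If $\tilde x\notin\mathsf S(y)$, then $\mathsf S(y\pm z_x)=\mathsf S(y)\oplus\langle\tilde x\rangle$.

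**(b)** The space $\mathsf S(z_X)$ lies in the column space of $\tilde X$, and has dimension $k$ exactly when $\tilde X$ has rank $k$. For uniform $X$ and fixed $w\ne0$, both $\Pr\{\dim\mathsf S(z_X)<k\}$ and $\Pr\{w\in\mathsf S(z_X)\}$ are at most $p^{k-1-n}$.

**(c)** If $\tilde X$ has rank $k$ and $z_X=y+z_V$ with $(y,V)$ fresh, then $V=XC$ for an $\ell$-system $C$.

**(d)** The differences $z_x-z_{x'}$ with $x\ne x'$ are nonzero and pairwise distinct.

*Proof.* (a) The functions $y$ and $y\pm z_x$ have the same periods inside $\tilde x^\perp$, which gives the first identity. If $\tilde x\notin\mathsf S(y)$, then $y$ has a period $b$ with $b\cdot\tilde x=1$. The difference of $y\pm z_x$ in direction $b$ is the function $a\mapsto\pm(1+2\,a\cdot\tilde x)$. Every period of $y\pm z_x$ is a period of this function, and so is orthogonal to $\tilde x$. Hence $\tilde x\in\mathsf S(y\pm z_x)$.

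(b) The first sentence follows from (a) by adding columns one at a time. The equation $\tilde Xc=w$ prescribes $\mathbf 1\cdot c$, and $Xc$ is uniform for each $c\ne0$. A union bound over at most $p^{k-1}$ vectors gives both estimates, with $w=0$ for the first.

(c) Let $v_1,\dots,v_\ell$ be the columns of $V$. By (a), freshness implies
$$\mathsf S(z_X)=\mathsf S(y)\oplus\langle\tilde v_1\rangle\oplus\dots\oplus\langle\tilde v_\ell\rangle .$$
Thus $\tilde v_j=\tilde Xc_j$ for some $c_j$, and the top row gives $\mathbf 1\cdot c_j=1$. Since the sum is direct, $y$ has a period $a_j$ with $a_j\cdot\tilde v_i=\delta_{ij}$. Put $b_j=\tilde X^Ta_j$. Taking the difference of $z_X=y+z_V$ in direction $a_j$ gives
$$Q(b_j)+2\,b\cdot b_j=1+2\,b\cdot c_j,\qquad b=\tilde X^Ta .$$
As $a$ varies, $b$ ranges over all of $\mathbb F_p^k$. Hence $Q(b_j)=1$ and $b_j=c_j$. Finally, $c_i\cdot c_j=\tilde v_i\cdot a_j=\delta_{ij}$.

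(d) The differences are nonzero because $\mathsf S(z_x)=\langle\tilde x\rangle$. For distinctness, it suffices to show that two-column matrices with $z_X=z_V$ have the same multiset of columns. If one of them, say $X$, has distinct columns, apply (c) with $y=0$. The only addresses in $\mathbb F_p^2$ are $e_1$ and $e_2$, so the claim follows. Otherwise $2z_x=2z_v$, and comparing zero sets gives $x=v$. ∎

## 5 Converse

### 5.1 One output and an arbitrary event

**Proposition 5.1.** Every event satisfies $F_{\rm aux}^{(k,1)}(\Pi)\le1/R+\sqrt{2p^kq}$.

*Proof.* **Step 1: Expansion of the fidelity.** Let $g_1,\dots,g_R$ be an orthonormal basis of the range of $\Pi$. Put $B_{ij}=\Lambda^*(|g_i\rangle\langle g_j|)$ and
$$h_{ij}(\theta)=p^n\langle g_i|\psi_\theta|g_j\rangle-\delta_{ij}=\sum_{x\ne x'}\overline{g_i(x)}\,g_j(x')\,\chi_\theta(z_x-z_{x'}).$$
The weighted fidelity of $\Lambda$ is
$$\frac1q\,\mathbb E\operatorname{Tr}[\Pi\psi_\theta\Pi\,\Lambda(\psi_\theta^{\otimes k})]\le\frac1R+\frac1R\sum_{i,j}\Big|\mathbb E\,h_{ij}\operatorname{Tr}[B_{ij}\psi_\theta^{\otimes k}]\Big|.\tag{7}$$
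By Lemma 4.2(d), $h_{ij}=\sum_d\hat h_{ij}(d)\chi_\theta(d)$ with $\sum_d|\hat h_{ij}(d)|^2\le1$, where $d$ runs over the differences $z_x-z_{x'}$.

**Step 2: A shifted moment rarely occurs.** Fix $d=z_x-z_{x'}$. Suppose that $\mathsf S(z_X)$ has dimension $k$ and contains none of the $p+1$ lines in $\langle\tilde x,\tilde x'\rangle$. Then $\mathsf S(z_X-d)$ has dimension $k+2$, so $P(z_X-d)=0$. Lemma 4.2(b) therefore gives
$$\sum_{z:P(z)>0}P(z+d)\le(p+2)p^{k-1-n}\le2p^{k-n}.$$

**Step 3: Summation.** By (6),
$$\mathbb E\,h_{ij}\operatorname{Tr}[B_{ij}\psi_\theta^{\otimes k}]=\sum_{d}\sum_{z:P(z)>0}\hat h_{ij}(d)\sqrt{P(z+d)}\cdot\sqrt{P(z)}\,\langle s_{z+d}|B_{ij}|s_z\rangle .$$
By Cauchy–Schwarz and Step 2, its squared modulus is at most
$$2p^{k-n}\sum_zP(z)\langle s_z|B_{ij}^\dagger B_{ij}|s_z\rangle .$$
The Kadison–Schwarz inequality gives $B_{ij}^\dagger B_{ij}\le\Lambda^*(|g_j\rangle\langle g_j|)$, so $\sum_{i,j}B_{ij}^\dagger B_{ij}\le RI$. Cauchy–Schwarz over the $R^2$ pairs now bounds the last term of (7) by $\sqrt{2p^{k-n}R}$. ∎

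**Remark 5.2 (Unrestricted pure states).** For a Haar-random input, the corresponding bound is $1/R+kq$. Indeed, put $\rho=\mathbb E\psi^{\otimes k}$, and let $\Sigma_i=\sum_{x,x'}|xx\rangle\langle x'x'|$ act on input $i$ and the output. Then
$$\mathbb E[(\psi^{\otimes k})^T\otimes\psi]=(p^n+k)^{-1}\rho^{1/2}\Big(I+\sum_i\Sigma_i\Big)\rho^{1/2}.$$
Since $\Pi_{\rm out}\Sigma_i\Pi_{\rm out}\le R\,\Pi_i^T$, pairing with the Choi operator of a channel bounds the weighted fidelity by $(1+kRq)/(qp^n)$.

### 5.2 Several outputs under commuting constraints

Let $\mathcal V\subseteq\mathbb F_p^n$ consist of the vectors whose last $r$ coordinates vanish. For the standard Pauli event, the target is
$$|\phi_\theta\rangle^{\otimes\ell}=p^{-m\ell/2}\sum_{V\in\mathcal V^\ell}\chi_\theta(z_V)|V\rangle .$$
Let $K_t:\mathcal H^{\otimes k}\to\mathcal H^{\otimes\ell}$ satisfy $\sum_tK_t^\dagger K_t\le I$. For a set $\mathcal A\subseteq\mathcal Z\times\mathcal V^\ell$, define
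$$\Phi(\mathcal A)=\sum_{t,y}\Big|p^{-m\ell/2}\sum_{V:(y,V)\in\mathcal A}\sqrt{P(y+z_V)}\,\langle V|K_t|s_{y+z_V}\rangle\Big|^2.$$
By (6) and Parseval's identity, $\Phi(\text{all pairs})$ is the average fidelity of the map with Kraus operators $K_t$. By the triangle inequality, $\sqrt\Phi$ is subadditive on disjoint unions.

For any positive function $\omega$ on $\mathcal Z$, we have
$$\Phi(\mathcal A)\le\max_y\,\mathbb E_V\Big[\frac{\mathbb 1\{(y,V)\in\mathcal A\}}{\omega(y+z_V)}\Big]\cdot\sum_{z\in Z(\mathcal A)}P(z)\,\omega(z).\tag{8}$$
Here $V$ is uniform on $\mathcal V^\ell$ and $Z(\mathcal A)=\{y+z_V:(y,V)\in\mathcal A\}$. To obtain (8), apply Cauchy–Schwarz with weight $\omega$ to the sum over $V$. Then substitute $z=y+z_V$ and use $\sum_{t,V}|\langle V|K_t|s_z\rangle|^2\le1$.

**Lemma 5.3 (Fresh and stale contributions).** Put $\eta=p^{-m}+p^{k-n}$. Then
$$\Phi(\text{fresh})\le\min\{1,\ \pi_{k,r,\ell}+p^{k-n}\},\qquad\Phi(\text{stale})\le2\eta .$$

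*Proof.* Let $Y$ consist of the last $r$ rows of the uniform matrix $X$.

**Step 1: Fresh pairs.** With $\omega=1$, (8) gives $\Phi(\text{fresh})\le\Pr\{z_X\in Z(\text{fresh})\}$. On this event, either $\tilde X$ has rank less than $k$, or Lemma 4.2(c) gives an $\ell$-system with $XC\in\mathcal V^\ell$. The latter condition is $YC=0$.

**Step 2: The weight for stale pairs.** Put $\tilde{\mathcal V}=\mathbb F_p\times\mathcal V$ and
$$\omega(z)=p^{-m-1}|\mathsf S(z)\cap\tilde{\mathcal V}|.$$
Every vector in $\mathsf S(z_X)\cap\tilde{\mathcal V}$ is $\tilde Xc$ for some $c\in\ker Y$. Hence
$$\mathbb E\,\omega(z_X)\le p^{-m-1}(1+p^{k-r})=\eta/p .$$

**Step 3: The last stale step.** Fix $y$ and put $y_i=y+z_{v_1}+\dots+z_{v_i}$. Call step $i$ stale if $\tilde v_i\in\mathsf S(y_{i-1})$. By Lemma 4.2(a), the pair $(y,V)$ is stale exactly when some step is stale. At most a fraction $1/p$ of a subspace has first coordinate one. Given the earlier columns, step $i$ is therefore stale with probability at most $\omega(y_{i-1})$.

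Since $\tilde v_i\in\tilde{\mathcal V}$, Lemma 4.2(a) shows that a stale step divides $\omega$ by at most $p$, while every other step multiplies it by $p$. If $i$ is the last stale step, then $\omega(y_\ell)\ge p^{\ell-i-1}\omega(y_{i-1})$. Consequently,
$$\mathbb E_V\frac{\mathbb 1\{(y,V)\text{ stale}\}}{\omega(y_\ell)}\le\sum_{i=1}^\ell p^{i+1-\ell}\,\mathbb E_V\frac{\mathbb 1\{\text{step }i\text{ stale}\}}{\omega(y_{i-1})}\le\sum_{i=1}^\ell p^{i+1-\ell}\le2p .$$
Substituting this bound and Step 2 into (8) finishes the proof. ∎

Lemmas 4.1 and 5.3 give
$$F_{\rm av}^{(k,\ell)}(\Pi)\le p^{-m}+\Big(\sqrt{\Phi(\text{fresh})}+\sqrt{2\eta}\Big)^2\le\pi_{k,r,\ell}+3\eta+2\sqrt{2\eta}.\tag{9}$$
For $\eta\le1$ this implies the last inequality in (3). For $\eta>1$ that inequality is trivial.

## 6 Direct bounds and proof of the main theorem

### 6.1 Catalytic postselection on an arbitrary event

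**Proposition 6.1.** For every event there is a channel that, for every stabilizer state with $q_\psi>0$, maps $\psi^{\otimes k}$ to $\phi_\psi\otimes\psi^{\otimes(k-1)}$ with fidelity at least
$$\frac{N_kq_\psi}{N_kq_\psi+1-q_\psi}\ \ge\ 1-\frac1{N_kq_\psi}.$$

*Proof.* Introduce a register with orthonormal basis $\{|c\rangle:c\in\mathcal N_k\}$, and define
$$T=N_k^{-1/2}\sum_c(\Pi\otimes I)U_c\otimes|c\rangle,\qquad\Gamma=T^\dagger T=\frac1{N_k}\sum_c\Pi^{[c]}.$$
Write $T=J\Gamma^{1/2}$, extending the polar factor $J$ to an isometry. The channel applies $J$ and discards the added register. It does not depend on $\psi$.

Let $\langle\cdot\rangle$ denote expectation in $|\psi\rangle^{\otimes k}$. By (5),
$$T|\psi\rangle^{\otimes k}=\sqrt{q_\psi}\;|\phi_\psi\rangle|\psi\rangle^{\otimes(k-1)}\otimes N_k^{-1/2}\sum_c|c\rangle .$$
After normalization this vector is the target state tensored with a state of the added register. Its squared overlap with $J|\psi\rangle^{\otimes k}$ is
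$$\frac{\langle\Gamma^{1/2}\rangle^2}{\langle\Gamma\rangle}\ge\frac{\langle\Gamma\rangle^2}{\langle\Gamma^2\rangle},\tag{10}$$
by Hölder's inequality $\langle\Gamma\rangle^3\le\langle\Gamma^{1/2}\rangle^2\langle\Gamma^2\rangle$. Lemma 3.2 gives $\langle\Gamma\rangle=q_\psi$ and $\langle\Gamma^2\rangle=q_\psi^2+q_\psi(1-q_\psi)/N_k$. ∎

### 6.2 A Clifford protocol under commuting constraints

For the standard Pauli event, proceed as follows.

1. Measure the last $r$ qudits of each copy, obtaining $Y\in\mathbb F_p^{r\times k}$.
2. Find an $\ell$-system $C$ with $YC=0$. Declare failure if there is none.
3. Apply the unitary $U_M$ of Lemma 3.3 and keep the first $\ell$ registers.

**Proposition 6.2.** If $q_\psi>0$, the protocol succeeds with probability at least $\pi_{k,r,\ell}$. On success its output is exactly $\phi_\psi^{\otimes\ell}$.

*Proof.* Let $\Pi_Y$ be the projector for outcome $Y$. Then $U_M\Pi_Y=\Pi_{YM}U_M$, and the first $\ell$ columns of $YM$ vanish. By Lemma 3.3,
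$$U_M\Pi_Y|\psi\rangle^{\otimes k}=(\Pi|\psi\rangle)^{\otimes\ell}\otimes|\xi'\rangle$$
for some vector $|\xi'\rangle$.

The outcome on one stabilizer copy is uniform on an affine subspace of $\mathbb F_p^r$. This subspace contains zero because $q_\psi>0$. Thus $Y$ is distributed as $AY'$, where $Y'$ is uniform and $A$ is a fixed projection onto that subspace. Since $\ker AY'\supseteq\ker Y'$, the success probability is at least $\pi_{k,r,\ell}$. ∎

**Lemma 6.3 (Finding the addresses).** The bounds (4) hold, and a polynomial-time search achieves the lower bound.

*Proof.* **Step 1: Upper bound.** An $\ell$-system spans $p^\ell-1$ nonzero vectors, whereas $\ker Y$ has fewer than $p^{k-r}$ on average. Apply Markov's inequality.

**Step 2: One greedy step.** For a subspace $H\subseteq\mathbb F_p^k$, let $\operatorname{rk}H=\dim H-\dim(H\cap H^\perp)$ be the rank of the dot product on $H$. Suppose that $\operatorname{rk}H\ge6$ and $H\not\subseteq\mathbf 1^\perp$.

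The hyperplane $H\cap\mathbf 1^\perp$ has rank at least four, and its form is alternating when $p=2$. It therefore contains a nondegenerate four-dimensional subspace $H_0$. Choose $c_0\in H\cap H_0^\perp$ with $\mathbf 1\cdot c_0=1$.

There is a nonzero $t\in H_0$ with $Q(t)=1-Q(c_0)$. For odd $p$, this follows as in Lemma 3.1. For $p=2$, the required value is $0$ or $2$, and $Q/2$ is a nondegenerate quadratic form on $H_0$, which has six or ten zeros.

By (2), $c=c_0+t$ is an address, and $H'=H\cap c^\perp$ has rank $\operatorname{rk}H-1$. Choose $t'\in H_0$ with $t\cdot t'=1$. Then $c-t'\in H'$ has coordinate sum one, so $H'\not\subseteq\mathbf 1^\perp$. The step uses linear algebra and a search over $p^4$ vectors.

**Step 3: Failure probability.** Iterating from $H=\ker Y$ gives an $\ell$-system whenever $H\not\subseteq\mathbf 1^\perp$ and $\operatorname{rk}H\ge\ell+5$. Both conditions persist if $H$ is enlarged, so it suffices to treat uniform $Y$. The first condition fails only if $\mathbf 1$ lies in the row space $H^\perp$, which has probability at most $p^{r-k}$.

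A fixed $w\ne0$ lies in $H$ with probability $p^{-r}$. Given this, the rows are uniform in $w^\perp$, so $w\in H^\perp$ with probability at most $p^{r-k+1}$. Thus $\mathbb E|H\cap H^\perp|\le p+1$. Failure of the second condition forces $\dim(H\cap H^\perp)\ge k-r-\ell-4$. By Markov's inequality, the total failure probability is at most
$$p^{r-k}+(p+1)p^{r+\ell+4-k}\le2p^{r+\ell+5-k}.\qquad∎$$

### 6.3 Proof of Theorem 2.2

**Part (1): Converse.** Discarding outputs shows that $F_{\rm av}^{(k,\ell)}\le F_{\rm av}^{(k,1)}$. Apply Lemma 4.1 and Proposition 5.1.

**Part (2): Catalytic direct part.** Apply Proposition 6.1 successively to $k,k-1,\dots,k-\ell+1$ registers, setting one output aside each time. The quantity $\sqrt{1-F}$, with $F$ the squared fidelity, is a metric that contracts under channels [15]. By Lemma 3.1, the final fidelity satisfies
$$\sqrt{1-F}\le\sum_{j=0}^{\ell-1}(q_\psi N_{k-j})^{-1/2}\le\frac{(q_\psi p^{k-\ell-3})^{-1/2}}{1-2^{-1/2}}.$$
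Squaring gives the statewise bound, since $(1-2^{-1/2})^{-2}<12$. Averaging with weight $q_\psi/q$ gives the bound on $F_{\rm av}$.

**Part (3): Commuting constraints.** Combine (9), Proposition 6.2 and Lemma 6.3.

**Part (4): Copy thresholds.** For $R\ge2$, part (1) shows that fidelity $1-\epsilon$ requires $2p^{k-r}\ge(1/2-\epsilon)^2$. Hence $k\ge r-O(1)$. For $\ell=1$, part (2) gives the matching upper bound.

Now take a Pauli event. If $1\le m<9$, the bound just proved gives $k\ge n-O(1)$. If $m\ge9$ and $k\le\min\{n,r+\ell\}-9$, then (3) and (4) give $F_{\rm av}\le2^{-8}+6/16<1/2$.

In the other direction, $r+\ell+O(1)$ copies suffice in the worst case by (3) and (4). For $k\ge n+2$, the measurement of [1, Section 10.4] identifies every pure stabilizer state with error at most $7p^{n+1-k}$. The conditional state can then be prepared any number of times, so $n+O(1)$ copies also suffice. ∎

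## 7 The cost of further outputs for general events

By Theorem 2.2(2), no event costs more than $r+\ell+O(1)$ copies, and Pauli events reach this cost for large $n$. We now find the other end of the range.

**Theorem 7.1 (Cheapest events).** Fix $p$, integers $k,\ell\ge1$, and a real number $r\ge0$. Consider sequences of events $\Pi_n$ on $n$ qudits with $q_n=p^{-n}\operatorname{Tr}\Pi_n\to q=p^{-r}$.

**(1) Converse.** Every such sequence satisfies
$$\limsup_nF_{\rm av}^{(k,\ell)}(\Pi_n)\le p^{\ell\left(k-r-(\ell-1)/2\right)},$$
and the limit is zero if $k<\ell$.

**(2) Direct part.** If $k\ge\ell$, some such sequence satisfies
$$\liminf_nF_{\rm av}^{(k,\ell)}(\Pi_n)\ge\exp\big(-\ell^2p^{r+\ell/2+4-k}\big).$$

For large $n$, the cheapest events therefore cost $\max\{\ell,r+\ell/2\}+O(\log(\ell+1))$ copies at fixed error.

*Proof.* **Part (1): Converse.** By Lemma 4.1 it suffices to bound $F_{\rm aux}$. Write $\Pi=\Pi_n$ and $w=q_{\psi_\theta}/q_n$. Lemma 4.2(d) gives
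$$\mathbb E(w-1)^2=R^{-2}\sum_{x\ne x'}|\Pi_{xx'}|^2\le1/R\to0 .$$
Since $w$ is bounded, $\mathbb Ew^\ell\to1$. Replacing the weight $w$ by $w^\ell$ changes the fidelity by $o(1)$, uniformly over channels.

Form $\Phi$ as in Section 5.2 with $\mathcal V=\mathbb F_p^n$, taking for $K_t$ the Kraus operators of $\Lambda$ multiplied on the left by $\Pi^{\otimes\ell}$. Then
$$\mathbb E[w^\ell f_\Lambda]=q_n^{-\ell}\,\Phi(\text{all pairs}).$$
Stale pairs contribute $o(1)$ by Lemma 5.3. So do fresh pairs with $\dim\mathsf S(y+z_V)\ne k$, by (8) and Lemma 4.2(b). The remaining set $\mathcal A$ is defined by
$$\dim\mathsf S(y)=k-\ell,\qquad\dim\mathsf S(y+z_V)=k .$$
It is empty if $k<\ell$. Otherwise put
$$\Omega_y=p^{-n\ell/2}\sum_{V:(y,V)\in\mathcal A}\sqrt{P(y+z_V)}\,|s_{y+z_V}\rangle\langle V| .$$
Since $K_t=\Pi^{\otimes\ell}K_t$, Cauchy–Schwarz gives
$$\Phi(\mathcal A)=\sum_{t,y}|\operatorname{Tr}K_t\Omega_y|^2\le R^\ell\sum_{t,y}\|K_t\Omega_y\Pi^{\otimes\ell}\|_2^2\le R^\ell\operatorname{Tr}\Big[\Pi^{\otimes\ell}\sum_y\Omega_y^\dagger\Omega_y\Big].$$

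Membership in $\mathcal A$ depends on $V$ only through $z_V$. The $(V,V')$ entry of $\sum_y\Omega_y^\dagger\Omega_y$ is therefore
$$p^{-n\ell}\,\mathbb 1\{z_V=z_{V'}\}\,\Pr\{(z_X-z_V,V)\in\mathcal A\}.$$
Without the last factor, this is the entry of the positive block-diagonal operator $\mathbb E\psi_\theta^{\otimes\ell}$. The last factor is constant on each block. By Lemma 4.2(c), it is at most $A_{k,\ell}\,p^{-n\ell}$, where $A_{k,\ell}$ is the number of $\ell$-systems. Hence
$$\Phi(\mathcal A)\le A_{k,\ell}\,q_n^{2\ell}\,\mathbb Ew^\ell .$$
Choosing orthogonal columns successively gives $A_{k,\ell}\le\prod_{j=0}^{\ell-1}p^{k-j}$, which proves the bound.

**Part (2): Direct part.** Include each point of $\mathbb F_p^n$ in a set $\mathcal X$ independently with probability $q$, and put $\Pi=\sum_{x\in\mathcal X}|x\rangle\langle x|$. Use the construction of Proposition 6.1 with
$$T=|\mathrm O_k|^{-1/2}\sum_{O\in\mathrm O_k}(\Pi^{\otimes\ell}\otimes I)U_O\otimes|O\rangle .$$
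Now $\Gamma=T^\dagger T$ is diagonal, with entry $\Pr_O\{XOe_1,\dots,XOe_\ell\in\mathcal X\}$ at $X$. Average over $\mathcal X$ and a uniform stabilizer state $\psi$, counting the fidelity as zero when $q_\psi=0$. By (10) and Cauchy–Schwarz, the mean fidelity is at least $(\mathbb E\langle\Gamma\rangle)^2/\mathbb E\langle\Gamma^2\rangle$.

Let $X$ be the computational-basis outcome on $\psi^{\otimes k}$. For distinct $c,c'\in\mathcal N_k$, Lemma 3.2 with $B=|x\rangle\langle x|$ gives
$$\Pr\{Xc=Xc'\}=\mathbb E\sum_x|\langle x|\psi\rangle|^4=\frac2{p^n+1},\tag{11}$$
since stabilizer states form a 2-design. Distinct addresses thus give distinct points with probability tending to one. It follows that
$$\mathbb E\langle\Gamma\rangle\to q^\ell,\qquad\mathbb E\langle\Gamma^2\rangle\to q^{2\ell}\,\mathbb E_O\,q^{-\iota},$$
where $\iota=|\{e_1,\dots,e_\ell\}\cap\{Oe_1,\dots,Oe_\ell\}|$.

The stabilizer of $e_1$ in $\mathrm O_k$ is $\mathrm O_{k-1}$. So $O$ sends $j$ given basis vectors to $j$ given basis vectors, in a given order, with probability $1/(N_k\cdots N_{k-j+1})$. Using $q^{-\iota}\le\sum_j\binom\iota jq^{-j}$ and Lemma 3.1, we obtain
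$$\mathbb E\,q^{-\iota}\le\sum_{j=0}^\ell\frac{\binom\ell j^2j!\,q^{-j}}{N_k\cdots N_{k-j+1}}\le\sum_{j\ge0}\frac{\big(\ell^2p^{r+\ell/2+4-k}\big)^j}{j!}=\exp\big(\ell^2p^{r+\ell/2+4-k}\big).$$

Finally, $|\mathcal X|/p^n\to q$ in probability, and the variance of $q_\psi$ is bounded by (11). The weight in (1) therefore tends to one in probability. For each $n$, a most favorable set $\mathcal X$ among those with density within $1/n$ of $q$ gives the required sequence. ∎

## 8 Conclusions and outlook

Postselecting an unknown stabilizer state on an event of average probability $q$ takes $\log_p(1/q)+O(1)$ copies, and these copies can serve as a catalyst. Under commuting Pauli constraints, each constraint and each output requires one copy, up to the learning threshold $n$. The rate-one threshold of [1] is the cost reached once about $m$ outputs are requested. Fewer outputs give a discount.

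Three questions remain. First, the channel of Proposition 6.1 is not claimed to be efficient, and we do not know which non-Pauli events admit polynomial-time protocols. Second, (3) does not determine the limiting fidelity when $m$ or $n-k$ stays bounded. Third, Theorem 7.1 gives the extreme costs of further outputs for large $n$, but does not locate a given event between them.

## References

[1] M. Hayashi and Y. Lu, Partial stabilizer learning under fixed commuting constraints and the absence of a copy-rate discount, arXiv:2609.13923.

[2] R. Chang, M. C. Caro, M. Larocca and M. West, Sample-optimal learning of stabilizer states, arXiv:2609.10974.

[3] M. Hayashi and Y. Lu, Exact critical curve for uniform stabilizer-state identification, arXiv:2610.00266.

[4] N. Bansal, M. C. Caro and G. Mahajan, Cloning is as hard as learning for stabilizer states, arXiv:2604.15269.

[5] G. Brassard, P. Høyer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, arXiv:quant-ph/0005055.

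[6] M. Ozols, M. Roetteler and J. Roland, Quantum rejection sampling, arXiv:1103.2774.

[7] H.-Y. Wang, Relieving the post-selection problem by quantum singular value transformation, arXiv:2504.00108.

[8] D. Gross, S. Nezami and M. Walter, Schur–Weyl duality for the Clifford group with applications, Commun. Math. Phys. 385, 1325 (2021).

[9] J. Allcock, J. F. Doriguello, G. Ivanyos and M. Santha, Reconquering Bell sampling on qudits, arXiv:2510.06848.

[10] O. Goldreich, *Foundations of Cryptography*, Vol. 1, Cambridge University Press (2001), Section 2.5.

[11] A. Anshu and R. Jain, Efficient methods for one-shot quantum communication, npj Quantum Inf. 8, 97 (2022).

[12] S. Ishizaka and T. Hiroshima, Asymptotic teleportation scheme as a universal programmable quantum processor, Phys. Rev. Lett. 101, 240501 (2008).

[13] A. Anshu and Q. T. Nguyen, A simple proof of unitary parallelization via port-based teleportation, arXiv:2610.30761.

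[14] Y. Herasymenko, J. Lin, P. Verduyn Lunel and D. Grinko, Approximate cloning of structured pure states, arXiv:2610.06723.

[15] A. Gilchrist, N. K. Langford and M. A. Nielsen, Distance measures to compare real and ideal quantum processes, Phys. Rev. A 71, 062310 (2005).
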